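# Universal Communication Topologies of Optimal Degree for Social Internet of Things

Claude

*Autonomous unpublished manuscript*

***Abstract*—Decentralized learning frameworks for the Social Internet of Things (SIoT) select the neighbors of each device and then average with lazy Metropolis weights. We ask how much this loses against freely chosen weights on all permitted links, and how many neighbors a device needs. Both answers depend only on the neighborhood independence $\beta$, the largest number of pairwise non-adjacent neighbors of one device. First, the worst-case loss in spectral gap and hitting time is $\Theta(\beta)$. Second, every network has a single topology of maximum degree at most $\beta+2$ whose Metropolis matrix spectrally dominates *all* mixing matrices of the network, up to a factor depending only on $\beta$. The degree $\beta+2$ is optimal for every $\beta$. In particular, every claw-free vertex expander has a spanning expander of maximum degree at most four, and for bounded $\beta$ the Cheeger inequality for the fastest mixing Markov chain needs no logarithmic factor.**

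## I. Introduction

In decentralized learning, devices repeatedly average their parameters along a communication topology. In SIoT, only certain pairs may communicate. Ching et al. [1] permit a link when two devices are socially related, for example by owner or manufacturer, or when both adopt differential privacy (DP). Their heuristic BeTTa selects some permitted links and assigns them lazy Metropolis weights [2]. The result is judged by its spectral gap and hitting time.

This design chooses neighbors but never weights, although optimized weights can mix much faster than Metropolis weights [3]. Moreover, social relations create very large neighborhoods, while a device can serve only a few links. We therefore ask: *can neighbor selection replace weight optimization, and how many neighbors per device does it take?*

Existing results do not answer this. Spectral sparsifiers [4] have linearly many links, but they are weighted and may have large degrees. Solutions of the Kadison–Singer problem [5], [6] give unweighted sparsifiers when effective resistances are small [7]. This yields bounded degree in regular expanders and edge-transitive graphs, and distributed constructions are known for dense expanders [8], [9]. These results compete with one given weighting of the network. The best spectral gap over all weightings is $\Omega(\psi^2/\log d)$, where $\psi$ is the vertex expansion and $d$ is the maximum degree [10]–[12], and the logarithm is necessary in general [11].

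Our starting point is that a device in the networks of [1] may have many neighbors, but few of them are mutually non-adjacent. Let $\beta$ bound that number. It is classical that such a network has a spanning tree of maximum degree at most $\beta+1$ (see [13]). We give a construction, **U**niversal **Ne**ighbor **S**election (UNeS), showing that one more neighbor per device preserves the mixing ability of every weighting at once.

Our contributions are threefold. 1) We show that neighbor selection loses a factor $\Theta(\beta)$ against optimized weights in the worst case. 2) We construct one topology of maximum degree at most $\beta+2$ that competes with all weightings, and we show that degree $\beta+1$ cannot compete even with one. 3) As a tool, we cover the links by clusters whose radius and overlap depend only on $\beta$. The results are existence theorems, and the constants are not optimized.

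## II. Preliminaries and Motivation

### A. Mixing Matrices and Communication Topologies

Let $G=(V,E)$ be the graph of permitted links. It is simple and connected, with $n\ge2$ devices. We write $N(u)$ for the neighborhood of $u$, and $N[u]=N(u)\cup\{u\}$.

For $x\in\mathbb R_{\ge0}^E$, let
$$L_x=\sum_{uv\in E}x_{uv}b_{uv}b_{uv}^\top,\qquad b_{uv}=\mathbf 1_u-\mathbf 1_v.$$
Put $\mathcal E_x(f)=f^\top L_xf$ and $\deg_x(u)=(L_x)_{uu}$. When the support of $x$ connects $V$, the effective resistance is $R_x(uv)=b_{uv}^\top L_x^+b_{uv}$. A subgraph is identified with its indicator vector.

**Definition 1** (Mixing Matrix)**.** A mixing matrix of $G$ is a symmetric stochastic matrix whose off-diagonal entries vanish outside $E$. Equivalently, it is $W=I-L_w$ with $w\in\mathbb R^E_{\ge0}$ and $\deg_w(u)\le1$ for all $u$.

**Definition 2** (Topology)**.** A topology is a connected spanning subgraph $G_c$ of $G$. Its lazy Metropolis matrix $\mathcal A(G_c)$ is the mixing matrix with weight $1/(2\max\{\deg_{G_c}(u),\deg_{G_c}(v)\})$ on each link $uv$ of $G_c$.

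If $G_c$ has maximum degree at most $\Delta$, then
$$I-\mathcal A(G_c)\preceq L_{G_c}\preceq 2\Delta\,(I-\mathcal A(G_c)).\tag{1}$$

The spectral gap $\delta(W)$ is one minus the second largest absolute value of an eigenvalue of $W$. The hitting time $\mathcal H(W)$ is $\max_{u,v}m_{uv}$, where $m_{uv}$ is the expected time for the chain $W$ to reach $v$ from $u$. For $W=\mathcal A(G_c)$ we write $\delta(G_c)$ and $\mathcal H(G_c)$.

**Definition 3** (Domination)**.** A topology $G_c$ *$\kappa$-dominates* $W$ if $I-W\preceq\kappa\,(I-\mathcal A(G_c))$.

In that case,
$$\delta(G_c)\ge\delta(W)/\kappa,\qquad \mathcal H(G_c)\le2\kappa\,\mathcal H(W).\tag{2}$$
The first inequality follows from the Courant–Fischer theorem and $\mathcal A(G_c)\succeq0$. The second follows from the commute-time identity $m_{uv}+m_{vu}=nR_w(uv)$ [14].

### B. Neighborhood Independence

**Definition 4** (Neighborhood Independence, cf. [15])**.** $\beta(G)$ is the largest size of an independent set contained in some $N(u)$.

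Thus $\beta(G)\le\beta$ means that $G$ has no induced $K_{1,\beta+1}$. Claw-free graphs are the case $\beta=2$.

**Example 1.** If the social network $G_s$ is a union of $k$ equivalence relations, such as common owner and common manufacturer, then $\beta(G_s)\le k$. Permitting all links among DP devices raises $\beta$ by at most one, because an independent set contains at most one DP device. Restricting links to a common radio range in the plane then multiplies the bound by at most six, because neighbors in the same $60^\circ$ sector are within range of each other. ■

When every device lies in a few cliques that together cover all links, an expander inside each clique gives a good topology of bounded degree. Small $\beta$ does not provide such a cover.

**Example 2.** Join two cliques of equal size by a $d$-regular bipartite graph without 4-cycles. Then $\beta\le2$. The cross links within any clique form a star. Charging each cross link to a leaf of its star shows that, in every clique cover of the links, some device lies in at least $d/2$ cliques. ■

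### C. Impact of Neighbor Selection on Mixing

From now on, $\beta\ge1$ is an integer and $\beta(G)\le\beta$. We first compete with one given matrix.

**Theorem 1** (Price of neighbor selection)**.** For every mixing matrix $W$ of $G$, there is a topology $H$ of maximum degree at most $135\beta$ with $I-W\preceq10L_H$. In particular, $H$ $2700\beta$-dominates $W$.

By (2), neighbor selection attains the optimal spectral gap, or the optimal hitting time, within a factor $O(\beta)$. The main theorem removes the dependence on $W$ and lowers the degree as far as possible.

**Theorem 2** (Universal topology)**.** There is a constant $\kappa_\beta\le\exp((2\beta)^{O(1)})$, depending only on $\beta$, such that $G$ has a topology $G_c$ of maximum degree at most $\beta+2$ that $\kappa_\beta$-dominates every mixing matrix of $G$.

Appendix A contains both proofs. Section IV shows that the order of the factor in Theorem 1 and the degree in Theorem 2 are optimal.

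## III. Methodology

### A. The Design of UNeS

UNeS has five steps. The first two build a mixing matrix that dominates all others, and the last three turn it into a topology of low degree. Theorem 1 uses only the third step. Appendix A verifies that each step can be carried out. Put
$$\mu=(\beta+2)^\beta,\qquad \Lambda=64\beta^3\mu,\qquad r=96^2,\qquad g=46r.$$

*1) Center Listing Step (CLS):* This subroutine gives each device a short list of nearby centers, so that adjacent devices share a center. Start with $C_0(u)=\{u\}$. Call a link $uv$ *open at stage $t$* if $C_t(u)\cap C_t(v)=\emptyset$.

For $t=0,\dots,\beta-1$, take a maximal independent set $M_t$ of the graph on $V$ formed by the open links. For each device $u$, make two choices.

- Let $a_t(u)=u$ if $u\in M_t$. Otherwise let $a_t(u)$ be a member of $M_t$ joined to $u$ by an open link.
- Let $D_t(u)$ be a maximal subset of $N[u]\cap M_t$ that is independent in $G$.

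Then set
$$C_{t+1}(u)=C_t(u)\cup C_t(a_t(u))\cup\bigcup_{v\in D_t(u)}C_t(v).\tag{3}$$
The output is $C(u)=C_\beta(u)$.

The lists describe a sparse cover in the spirit of Awerbuch and Peleg [16], whose parameters grow with $n$ in general graphs. Constant parameters are known under bounded growth [17]. Bounded $\beta$ is weaker, since a ball of radius two may contain arbitrarily large independent sets.

*2) Load Balancing Step (LBS):* A popular center would be overloaded, so LBS uses prices. Given $p\in\mathbb R_{>0}^V$, round $p_u$ up to an integer power $q_u$ of $4\beta$, called the *level* of $u$. Run CLS separately on the subgraph induced by each level. For each $c\in C(u)$, fix a shortest path from $u$ to $c$ in that subgraph. Let $y^u\in\mathbb R^E$ be $\beta$ times the sum of the indicator vectors of these paths.

Links between levels are handled by a recursion resembling that of Yao graphs [18]. Scan the neighbors $v$ of $u$ with $q_v<q_u$ in nondecreasing order of level. Put $v$ into $J(u)$ unless it is adjacent to an earlier member of $J(u)$. From the lowest level upward, define
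$$x^u=y^u+2\sum_{j\in J(u)}(\mathbf 1_{uj}+x^j),\qquad x(p)=2\sum_{u\in V}x^u.\tag{4}$$

With fixed tie-breaking, $x(p)$ depends only on the ordered partition into levels, so it takes finitely many values. Let $x^*$ be a convex combination of these values that minimizes $\max_u\deg_{x^*}(u)$. The output is $W^*=I-L_{x^*}/\Lambda$.

*3) Link Rounding Step (LRS):* The input is a mixing matrix $I-L_w$, which in UNeS is $W^*$. Let $z\in\mathbb R^E_{\ge0}$ maximize
$$\log\det\Big(L_z+\tfrac1n\mathbf 1\mathbf 1^\top\Big)-\sum_{e\in E}z_e.\tag{5}$$
This is the D-optimal design of Kiefer and Wolfowitz [19], studied for graphs in [20]. The new point is that its weighted degrees are at most $2\beta$.

Put $x=w+z$. Using spectral rounding [6], [7], round each $25x_e$ up or down to an integer $\xi_e$ so that
$$5L_x\preceq L_\xi\preceq45L_x.\tag{6}$$
The output $H_0$ is the support of $\xi$.

*4) Link Thinning Step (LTS):* As in the greedy spanner [21], take a maximal spanning subgraph $H_1\subseteq H_0$ with no cycle of length at most $g$. A *group* is a set of $r$ links of $H_1$ that lie on a common walk of length $g$. Color the groups greedily so that groups of the same color are disjoint.

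Call a link *redundant* if its effective resistance in the current graph is at most $23/24$. For each color in turn, consider the groups of that color whose links are all present and redundant. Delete one link from each of them so that
$$L_{\rm before}\preceq96\,L_{\rm after}.\tag{7}$$
The output $H_2$ is the graph left after the last color.

*5) Sibling Rewiring Step (SRS):* First dismantle $H_2$ by the following two rules, applied to the remaining graph.

- If a device has degree at most one, remove it. Its remaining neighbor, if any, becomes its *parent*.
- Otherwise find a path $a,v_1,v_2,v_3,v_4,b$ whose four inner devices have degree two, and remove those four. Assign parents by $v_2\to v_1\to a$ and $v_3\to v_4\to b$. Call $v_2v_3$ an *extra link*, and *mark* $v_2$ and $v_3$.

Next, partition the children of each device $u$ into paths of $G$, as in the undirected case of the Gallai–Milgram theorem [22]. Start the first path at the marked child of $u$, if there is one. Extend each path through unused children until it is stuck, and then start another. Join $u$ to the last device of each path.

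The output $G_c$ consists of the path links, the joining links and the extra links.

### B. The Choice of DP Devices

In [1], a new topology is built for every number of DP devices. Universality allows the trusted links to be fixed once. Let $K_S$ denote the complete graph on $S$.

**Corollary 1.** Let $G_s$ be connected with $\beta(G_s)\le\beta$, and let $H$ be its topology from Theorem 2. For every set $S$ of DP devices, there is a graph $X_S$ on $S$ of maximum degree at most three such that $H\cup X_S$ dominates every mixing matrix of $G_s\cup K_S$ with factor $2(\beta+5)(\kappa_\beta+\kappa_1)$.

*Proof.* Obtain $X_S$ from Theorem 2 applied to $K_S$, taking no links if $|S|\le1$. Split the weights of a mixing matrix as $w=w'+w''$, supported on $G_s$ and $K_S$ respectively. By (1), $L_{w'}\preceq\kappa_\beta L_H$ and $L_{w''}\preceq\kappa_1L_{X_S}$. Now apply (1) to $H\cup X_S$, which has maximum degree at most $\beta+5$. □

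## IV. Performance Evaluation

The evaluation is analytical.

### A. Performance on Spectral Gap and Hitting Time

**Proposition 1.** For every $\beta\ge3$, there are a graph $G$ with $\beta(G)=\beta$ and a mixing matrix $W$ such that every topology satisfies
$$\frac{\delta(W)}{\delta(G_c)}\ge\frac{\beta-1}{27},\qquad \frac{\mathcal H(G_c)}{\mathcal H(W)}\ge\frac{\beta-1}{18}.$$

*Proof.* Take a path $s_1,\dots,s_\beta$ and attach $\beta-2$ leaves to each $s_i$. This tree is its own only topology, and every link of the path has Metropolis weight $1/(2\beta)$.

Let $f$ equal $i$ on $s_i$ and its leaves, and let $\bar f$ be its mean. Its energy is at most $1/2$, and $\sum_v(f(v)-\bar f)^2=n(\beta^2-1)/12$. Hence $\delta(G_c)\le6/(n(\beta^2-1))$. The resistance between $s_1$ and $s_\beta$ is $2\beta(\beta-1)$, so $\mathcal H(G_c)\ge n\beta(\beta-1)$.

Let $W=I-L_w$ have weight $1/6$ on the path and $1/(6\beta)$ on the leaf links. Then $\deg_w\le1/2$, so $W\succeq0$. All resistances are at most $18\beta$, which gives $\mathcal H(W)\le18\beta n$. For every $f$,
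$$\sum_v(f(v)-\bar f)^2\le\frac n4(\max f-\min f)^2\le\frac{9\beta n}{2}\,\mathcal E_w(f).$$
Hence $\delta(W)\ge2/(9\beta n)$, and both ratios follow. □

### B. Performance on the Number of Neighbors

**Proposition 2.** For every $\beta\ge1$, there are arbitrarily large graphs with $\beta(G)=\beta$ that have a mixing matrix of spectral gap at least $1/(8\beta)$, while every topology of maximum degree at most $\beta+1$ has gap at most $8/n$ under any weights.

*Proof.* Take a clique $Q$ of even size $m$ and attach $\beta-1$ leaves to each of its devices. A topology contains every leaf link. If its maximum degree is at most $\beta+1$, it therefore induces a path or a cycle on $Q$. Some bisection of $V$ is then crossed by at most two links, and its indicator function bounds the gap by $2/(n/4)$.

Now put weight $1/(4m)$ on the clique links and $1/(4\beta)$ on the leaf links. Again $W\succeq0$. If $a$ is the mean of $f$ on $Q$, then
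$$\sum_{v\in V}(f(v)-a)^2\le(2\beta-1)\sum_{v\in Q}(f(v)-a)^2+2\sum_{\text{leaf links }uv}(f(u)-f(v))^2\le8\beta\,\mathcal E_w(f).$$
Hence $\delta(W)\ge1/(8\beta)$. □

### C. Performance on Expansion

Let $\psi\in(0,1]$ be such that every set $U$ with $|U|\le n/2$ has at least $\psi|U|$ neighbors outside $U$ in $G$.

**Corollary 2.** In the topology of Theorem 2, at least $\psi|U|/\kappa_\beta$ links leave every such $U$, and $\delta(G_c)\ge\psi^2/(8\kappa_\beta^2)$.

*Proof.* We pass through matchings, as in [10]. Let $\nu$ be the size of a maximum matching between $U$ and $V\setminus U$. By König's theorem, some set $Z$ of $\nu$ devices meets all links of this cut. Every outside neighbor of $U\setminus Z$ lies in $Z$. Hence $\nu\ge\psi(|U|-\nu)$, and so $\nu\ge\psi|U|/2$.

Unit weights on the matching define a mixing matrix. Testing domination on $\mathbf 1_U$ shows that the Metropolis weight leaving $U$ is at least $\psi|U|/(2\kappa_\beta)$. Each link has weight at most $1/2$, which gives the first claim. Cheeger's inequality $\delta\ge\Phi^2/2$ for the bottleneck ratio $\Phi$ [14] gives the second. □

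For fixed $\beta$, this removes the factor $\log d$ from the bound of [11], [12], using only $\beta+2$ links per device. For $\beta=2$, it gives every claw-free vertex expander a spanning expander of maximum degree at most four. Proposition 2 rules out degree three.

## V. Conclusion

Neighbor selection with Metropolis weights loses a worst-case factor $\Theta(\beta)$ against optimized weights. Exactly $\beta+2$ neighbors per device are needed to keep the loss independent of the network size, and one topology of that degree competes with all weightings.

Two questions remain. Proposition 1 forces $\kappa_\beta=\Omega(\beta)$, and we do not know whether a polynomial bound is possible. We also make no claim about running time. Recent polynomial-time algorithms for the Kadison–Singer problem, such as [23], are a natural starting point for an efficient version.

## Appendix

### A. Theoretical Analysis

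We use the maximum principle, Rayleigh monotonicity, and Foster's identity. The last says that the link resistances of a connected unweighted graph on $n'$ vertices sum to $n'-1$. We also use two published theorems.

**Proposition 3** ([6, Theorem 1.4])**.** Let $\xi_i$ be independent real random variables with finite support, let $h_i$ be vectors, and put $\sigma^2=\|\sum_i\operatorname{Var}[\xi_i](h_ih_i^\top)^2\|$. Then some outcome satisfies $\|\sum_i(\xi_i-\mathbb E\xi_i)h_ih_i^\top\|\le4\sigma$.

**Proposition 4** ([5, Theorem 1.4])**.** Let $h_i$ be independent random vectors with finite support, $\sum_i\mathbb E\,h_ih_i^\top\preceq I$ and $\mathbb E\|h_i\|^2\le\varepsilon$. Then some outcome satisfies $\|\sum_ih_ih_i^\top\|\le(1+\sqrt\varepsilon)^2$.

The statement in [5] has the sum equal to $I$. The form above follows by adding short deterministic vectors.

Finally, suppose $H'$ has maximum degree at most $\Delta$, and the ends of every link of $H$ are within distance $s$ in $H'$. Then
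$$L_H\preceq s^3\Delta^sL_{H'}.\tag{8}$$
To see this, apply Cauchy–Schwarz along one such path for each link of $H$. A link of $H'$ lies on at most $s^2\Delta^s$ paths of length at most $s$.

*Proof of Theorem 1.* We first bound the degrees of the design used by LRS.

**Lemma 1.** A maximizer $z$ of (5) exists, and its support connects $V$. It satisfies $R_z(e)\le1$ and $z_e\le1$ for all $e\in E$, and $\deg_z(u)\le2\beta$ for all $u\in V$.

*Proof of Lemma 1.* The objective is upper semicontinuous, is finite exactly when the support connects $V$, and tends to $-\infty$ as $\|z\|\to\infty$. Hence a maximizer exists.

The partial derivative in $z_e$ is $R_z(e)-1$. Thus $R_z(e)\le1$ for all $e\in E$, with equality if $z_e>0$. Since $z_eR_z(e)\le1$, we also have $z_e\le1$.

Fix $u$, let $X=\{v:z_{uv}>0\}$, and fix $v\in X$. Let $\phi$ solve $L_z\phi=b_{vu}$ with $\phi(u)=0$. The maximum principle gives $\phi\ge0$, and the equation at $u$ reads
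$$\sum_{v'\in X}z_{uv'}\phi(v')=1.$$
For $v'\in X\cap N[v]$, we have
$$\phi(v')=b_{v'u}^\top L_z^+b_{vu}=\tfrac12\big(R_z(uv)+R_z(uv')-R_z(vv')\big)\ge\tfrac12.$$
Therefore $\sum_{v'\in X\cap N[v]}z_{uv'}\le2$. A maximal independent subset of $X$ has at most $\beta$ members, and their closed neighborhoods cover $X$. Summing over them gives $\deg_z(u)\le2\beta$. □

Let $W=I-L_w$ and $x=w+z$. Then $x_e\le2$, $\deg_x\le3\beta$ and $R_x(e)\le1$. The vectors $h_e=(L_x^+)^{1/2}b_e$ satisfy $\|h_e\|^2\le1$, and $\sum_ex_eh_eh_e^\top$ is the orthogonal projection onto $\mathbf 1^\perp$.

Let the $\xi_e\in\{\lfloor25x_e\rfloor,\lceil25x_e\rceil\}$ be independent with means $25x_e$. Then $\operatorname{Var}[\xi_e]\le25x_e$, so $\sigma^2\le25$. Proposition 3 gives an outcome with error at most $20$, which is (6).

The nonzero $\xi_e$ lie between $1$ and $50$. Hence
$$L_w\preceq L_x\preceq\tfrac15L_\xi\preceq10L_{H_0},\qquad L_{H_0}\preceq L_\xi\preceq45L_x.$$
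The first chain shows that $H_0$ is connected and gives the claimed inequality. The diagonal of the second bounds its degrees by $135\beta$. Inequality (1) then gives the factor $2700\beta$. □

*Proof of Theorem 2.* We analyze the other four steps in order.

**Lemma 2.** In any graph with neighborhood independence at most $\beta$, connected or not, CLS gives $|C(u)|\le\mu$. Every member of $C(u)$ is within distance $\beta$ of $u$, and $C(u)\cap C(v)\ne\emptyset$ for every link $uv$.

*Proof of Lemma 2.* The set $D_t(u)$ is either $\{u\}$ or an independent subset of $N(u)$, so $|D_t(u)|\le\beta$. By (3), each stage multiplies the maximum list size by at most $\beta+2$ and increases the radius by at most one. This proves the first two claims.

Next we show that
$$v\in N[a_t(u)]\quad\Longrightarrow\quad C_{t+1}(u)\cap C_{t+1}(v)\ne\emptyset.\tag{9}$$
Write $a=a_t(u)$. Then $a\in N[v]\cap M_t$, so $a$ equals or is adjacent to some $a'\in D_t(v)$. No open link joins two members of $M_t$, so $C_t(a)\cap C_t(a')\neq\emptyset$. By (3), $C_t(a)\subseteq C_{t+1}(u)$ and $C_t(a')\subseteq C_{t+1}(v)$, which proves (9).

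Suppose that $uv$ is open at stage $\beta$. Lists only grow, so a link open at one stage is open at all earlier stages. By (9), $v\notin N[a_t(u)]$ for every $t<\beta$. In particular $a_t(u)\ne u$, so $ua_t(u)$ is a link open at stage $t$.

For $s<t$, that link is also open at stage $s+1$. Thus (9) gives $a_t(u)\notin N[a_s(u)]$. Consequently $a_0(u),\dots,a_{\beta-1}(u),v$ are $\beta+1$ distinct, pairwise non-adjacent neighbors of $u$. This is a contradiction. □

**Lemma 3.** $W^*$ is a mixing matrix, and $I-W\preceq\Lambda(I-W^*)$ for every mixing matrix $W$.

*Proof of Lemma 3.* Fix prices $p$ and a function $f$, and put $\rho(u)=\mathcal E_{x^u}(f)^{1/2}$. Induced subgraphs have neighborhood independence at most $\beta$, so Lemma 2 applies to each level. By (4) and Cauchy–Schwarz,
$$\begin{aligned}\rho(u)&\ge|f(u)-f(c)|&&\text{for }c\in C(u),\\ \rho(u)&\ge|f(u)-f(j)|+\rho(j)&&\text{for }j\in J(u).\end{aligned}\tag{10}$$

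We claim that every link $uv$ satisfies
$$|f(u)-f(v)|\le\rho(u)+\rho(v).\tag{11}$$
Certificates of this kind appear in Roch's dual of the fastest mixing problem [24]. We prove (11) by induction on $\max\{q_u,q_v\}$.

If $q_u=q_v$, apply the first line of (10) to a common center. If $q_v<q_u$, the scan defining $J(u)$ provides $j\in J(u)\cap N[v]$ with $q_j\le q_v$. Then $|f(j)-f(v)|\le\rho(j)+\rho(v)$, trivially if $j=v$ and by induction otherwise. The second line of (10) now gives (11).

For any mixing matrix $I-L_w$, inequality (11) yields
$$\mathcal E_w(f)\le2\sum_u\deg_w(u)\rho(u)^2\le2\sum_u\rho(u)^2=\mathcal E_{x(p)}(f).$$
So $L_w\preceq L_{x(p)}$ for every $p$, and therefore $L_w\preceq L_{x^*}$.

It remains to show that $\deg_{x^*}\le\Lambda$. Define $\operatorname{cost}(x)=\sum_uq_u\deg_x(u)$ and $T=8\beta^2\mu$. The vector $y^u$ puts weight $\beta$ on each of at most $\mu$ paths of length at most $\beta$, all in level $q_u$. Hence $\operatorname{cost}(y^u)\le2\beta^2\mu q_u$.

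Also $|J(u)|\le\beta$, and $q_j\le q_u/(4\beta)$ for $j\in J(u)$. Induction on the level gives
$$\operatorname{cost}(x^u)\le2\beta^2\mu q_u+2\beta\Big(2q_u+\frac{Tq_u}{4\beta}\Big)\le Tq_u,$$
where the last step uses $\mu\ge3$. Since $p_u\le q_u<4\beta p_u$, we obtain
$$\sum_up_u\deg_{x(p)}(u)\le2T\sum_uq_u\le\Lambda\sum_up_u.$$

Thus, for every positive probability vector $p$, one of the finitely many vectors produced by LBS has $p$-average degree at most $\Lambda$. By continuity, this holds for every probability vector. The minimax theorem gives a convex combination whose degrees are all at most $\Lambda$. □

By Theorem 1 applied to $W^*$, the graph $H_0$ has maximum degree at most $\Delta=135\beta$, and
$$I-W\preceq10\Lambda\,L_{H_0}\quad\text{for every mixing matrix }W.\tag{12}$$

**Lemma 4.** LTS can be carried out, and $L_{H_0}\preceq\exp(\Delta^{O(1)})L_{H_2}$. Every connected subgraph of $H_2$ with $n'$ devices and $m'$ links satisfies $m'<\frac{12}{11}n'$.

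*Proof of Lemma 4.* By maximality, the ends of every link of $H_0$ are within distance $g$ in $H_1$. So (8) gives $L_{H_0}\preceq g^3\Delta^gL_{H_1}$.

A link lies on at most $2g\Delta^g$ walks of length $g$, and each walk contains at most $2^g$ groups. Hence the greedy coloring uses $\chi\le2rg(2\Delta)^g$ colors.

For (7), we use Proposition 4 as a selector theorem, as in [25]. Let $L$ be the current Laplacian. From each group under consideration, choose a link $e$ uniformly and independently, and form the vector $\sqrt r\,(L^+)^{1/2}b_e$. The groups are disjoint, so the expected outer products sum to at most $I$. Each squared norm is at most $23r/24$. Hence some choice $F$ of links satisfies
$$L_F\preceq\Big(\frac1{\sqrt r}+\sqrt{\frac{23}{24}}\Big)^2L\preceq\Big(\frac1{96}+\frac{47}{48}\Big)^2L\preceq\frac{95}{96}L.$$
This proves (7) and shows that the graph stays connected. Altogether, $L_{H_0}\preceq g^3\Delta^g96^\chi L_{H_2}$.

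No group consists entirely of redundant links of $H_2$. Indeed, deletions only increase resistances, so such a group would have lost a link when its color was processed.

Suppose that a connected subgraph $K\subseteq H_2$ has $m'\ge\frac{12}{11}n'$. It contains a cycle, so $m'>g$. By Rayleigh monotonicity and Foster's identity,
$$\sum_{e\in K}R_{H_2}(e)\le n'-1<\tfrac{11}{12}m'.$$
Hence at least a $1/23$ fraction of the links of $K$ are redundant in $H_2$.

Take a closed walk that traverses every link of $K$ exactly twice. By averaging, some $g$ cyclically consecutive steps include at least $g/23=2r$ steps along redundant links. These steps use at least $r$ distinct redundant links, and any $r$ of them form a group. This is a contradiction. □

**Lemma 5.** SRS can be carried out. Its output has maximum degree at most $\beta+2$ and satisfies $L_{H_2}\preceq\Delta^3(\beta+2)^\Delta L_{G_c}$.

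*Proof of Lemma 5.* Suppose the remaining graph has minimum degree at least two but no path of the required kind. Take a component with $n'$ devices and $m'$ links. All cycles are longer than $g$, so the component is not a cycle. It is therefore a subdivision of a multigraph of minimum degree at least three, with $n''$ vertices and $m''\ge3n''/2$ edges. Each edge is subdivided into at most four links. Thus
$$m'-n'=m''-n''\ge m''/3\ge m'/12,$$
contrary to Lemma 4. So the dismantling finishes.

Every link of $H_2$ is an extra link or joins a device to its parent. Each device has at most one parent. It also has at most one marked child, because it acquires one only when it is itself removed as $v_1$ or $v_4$. A marked device lies on exactly one extra link, and an unmarked device lies on none.

Consider the paths through the children of $u$. The last device of a path has no neighbor on any later path. The last devices therefore form an independent subset of $N(u)$, so $u$ receives at most $\beta$ links as a parent.

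As a child, an unmarked device receives at most two links. A marked device is first on its path, so it receives one link as a child and one extra link. Every degree is therefore at most $\beta+2$.

Extra links are kept. Each child reaches its parent in $G_c$ by following its path, which takes at most $\Delta$ steps. Inequality (8) completes the proof. □

Combining (12), Lemmas 4 and 5, and (1), every mixing matrix $W$ satisfies
$$I-W\preceq10\Lambda\cdot\exp(\Delta^{O(1)})\cdot\Delta^3(\beta+2)^\Delta\cdot2(\beta+2)\,\big(I-\mathcal A(G_c)\big).$$
Since $\Delta=135\beta$, the factor is $\exp((2\beta)^{O(1)})$. The graph $G_c$ is connected because $H_2$ is, and it was built without reference to $W$. This proves Theorem 2. □
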